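# Charting the sets of stabilizing feedback gains for stochastic linear systems via spectral factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discount method stabilizes a stochastic linear system by passing through the nested sets $\mathcal K^{(\alpha)}$ of gains that stabilize it at discount factor $\alpha$. These domains are the strict sublevel sets of the mean-square growth rate $a(K)$, which in general is neither convex nor locally Lipschitz. We ask whether they can jump or pinch as $\alpha$ decreases. For unconstrained state feedback and arbitrary state- and control-dependent Brownian noise, we prove that $a$ is one of the coordinates of a topological chart near every gain that is not a global minimizer. Hence every local minimizer of $a$ is global, the nonempty domains vary continuously with $\alpha$, and their closures are contractible manifolds with boundary. If the domains are bounded, these closures are closed balls whose boundaries form a product family of spheres. Boundedness is generic when the inputs do not outnumber the Brownian motions. Examples show that boundedness cannot be dropped, and that a first-order stationary gain need not be optimal.

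## 1. Introduction

Policy iteration for stochastic linear quadratic (SLQ) problems must start from a mean-square stabilizer. The discount method produces one by solving discounted problems with a decreasing discount factor. It was developed for deterministic systems in [2, 3, 4, 5]. Zhang and Jia [1] extended it to Itô systems with state- and control-dependent noise, and Cao, Wang and Cao [6] used a related spectral shift for indefinite problems. The best attainable growth rate has also been studied recently. Jia, Ni and Wang [7] bound it in discrete time, and Lü and Wang [8] give a Kalman-type condition under which every decay rate is attainable.

Zhang and Jia motivate their algorithm by the picture of a domain $\mathcal K^{(\alpha)}$ that converges to the set of stabilizers as $\alpha\downarrow0$. They prove that the domains are nested, which is all their termination theorem needs. Convergence is a stronger statement. The domains decrease to the set of gains with growth rate at most zero, and this set could contain a piece far from every stabilizer. Even if it does not, its boundary could pinch at some discount factor. This paper asks whether any such event can occur.

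Earlier work concerns mainly the open set of stabilizers. Without noise, its geometry was described by Ohara and Kitamori [9] and by Bu, Mesbahi and Mesbahi [10]. Under structural constraints it can have many components [11]. With noise, it is the image of a convex set defined by a linear matrix inequality [12]. Such convex liftings also handle gains that have a nondegenerate Lyapunov certificate, as in the framework of Zheng, Pai and Tang [13]. They do not cover a boundary gain whose discounted second moment grows polynomially, because that gain has no such certificate.

We treat all gains, with no controllability, irreducibility or nondegeneracy assumption. Let $a(K)$ be the growth rate and let $\alpha_*$ be its infimum over all state-feedback gains. We prove the following.

- For $\alpha>\alpha_*$, the closure of $\mathcal K^{(\alpha)}$ is $\{a\le\alpha\}$. Thus the domains converge, and $a$ has no spurious local minimum (Theorem 3.1).
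- An explicit polynomial map identifies the product of this closure and the positive definite cone with a convex cone (Theorem 3.2).
- Every gain with $a(K)>\alpha_*$ is a topologically regular point of $a$ (Theorem 3.3).
- Bounded nonempty domains have closed balls as their closures, and these balls are topologically concentric (Theorem 3.4). For single-input systems we give the polar coordinates explicitly.

The first ingredient is that a Riccati solution with a marginally stable closed loop is the maximal solution. Without noise this is classical; see Willems [14] and the vanishing-energy theorem of Priola and Zabczyk [15]. With noise, it is known that the maximal solution is at least marginally stabilizing [16, 17]. We need the converse and prove it in Lemma 3.1. We then use spectral factorization as a change of variables, an idea familiar from rational covariance extension [18]. The resulting chart has extra variables, which we remove by semialgebraic topology.

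Section 2 gives the setting, Section 3 proves the results, and Section 4 contains three examples. The topological tools are collected in Appendix A.

**Notation.** We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\mathbb S^n_+$ for the positive definite ones. The Frobenius norm is $\|\cdot\|$, the standard basis vectors are $e_i$, and $\Sigma^k$ is the $k$-dimensional sphere. The traceless part of $T\in\mathbb S^m$ is $T^\circ=T-\frac1m\operatorname{Tr}(T)I$. PL stands for piecewise linear.

## 2. Problem formulation and preliminaries

**A. Problem formulation**

Let $W_1,\dots,W_d$ be independent standard Brownian motions, and consider

$$dX=(AX+Bu)\,dt+\sum_{i=1}^d(C_iX+D_iu)\,dW_i,\qquad X\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{2.1}$$

The setting of [1] is $d=1$. For $K\in\mathbb R^{m\times n}$ put $A_K=A+BK$ and $C_{i,K}=C_i+D_iK$, and define on $\mathbb S^n$

$$\mathcal L_K(P)=A_K^\top P+PA_K+\sum_iC_{i,K}^\top PC_{i,K}.$$

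If $u=KX$ and $X(0)=x$, Itô's formula gives

$$\mathbb E[X(t)^\top PX(t)]=x^\top e^{t\mathcal L_K}(P)\,x. \tag{2.2}$$

The *mean-square growth rate* and its infimum are

$$a(K)=\tfrac12\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}\mathcal L_K\},\qquad \alpha_*=\inf_Ka(K)\in[-\infty,\infty).$$

The function $a$ is continuous and semialgebraic. For real $\alpha$ set

$$\mathcal K^{(\alpha)}=\{K:a(K)<\alpha\},\qquad \mathcal F^{(\alpha)}=\{K:a(K)\le\alpha\}=\bigcap_{\beta>\alpha}\mathcal K^{(\beta)}.$$

The set $\mathcal K^{(\alpha)}$ consists of the mean-square stabilizers of (2.1) with $A$ replaced by $A-\alpha I$. It is nonempty exactly when $\alpha>\alpha_*$.

**Definition 2.1** (cf. Morse [19]). A gain $K$ is *topologically regular* if some open neighborhood of $K$ has a homeomorphism onto an open subset of $\mathbb R^{mn}$ whose last coordinate is $a$.

**B. Mean-square stabilizers**

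The following facts are standard; see [12, 16].

**Lemma 2.1.**

(a) One has $a(K)<\alpha$ if and only if $\mathcal L_K(P)\prec2\alpha P$ for some $P\succ0$. In that case
$$(2\alpha-\mathcal L_K)^{-1}=\int_0^\infty e^{-2\alpha t}e^{t\mathcal L_K}\,dt,$$
and this operator and its adjoint preserve both positive semidefiniteness and positive definiteness.

(b) For every $K$ there is $Y\succeq0$ with $\operatorname{Tr}Y=1$ and
$$2a(K)Y=A_KY+YA_K^\top+\sum_iC_{i,K}YC_{i,K}^\top. \tag{2.3}$$

**C. The discounted SLQ problem as a factorization**

We work with quadratic forms in $(x,u)$. For $P\in\mathbb S^n$ and $N\in\mathbb S^m_+$, let

$$\mathcal M_\alpha(P)=2x^\top P(Ax+Bu-\alpha x)+\sum_i(C_ix+D_iu)^\top P(C_ix+D_iu),$$

$$q_{K,N}=(u-Kx)^\top N(u-Kx).$$

Write $H\sim_\alpha H'$ if $H'-H=\mathcal M_\alpha(P)$ for some $P$. For any $K$, the substitution $u=Kx+w$ gives

$$\mathcal M_\alpha(P)=x^\top(\mathcal L_K(P)-2\alpha P)x+2w^\top G_K(P)x+w^\top\mathcal D(P)w, \tag{2.4}$$

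where

$$G_K(P)=B^\top P+\sum_iD_i^\top PC_{i,K},\qquad \mathcal D(P)=\sum_iD_i^\top PD_i.$$

Let $H_K$ be the matrix of the form $x\mapsto H(x,Kx)$. Setting $w=0$ in (2.4) and using Lemma 2.1(a), we obtain

$$a(K)<\alpha,\quad H+\mathcal M_\alpha(P)\ge0\quad\Longrightarrow\quad P\preceq(2\alpha-\mathcal L_K)^{-1}(H_K). \tag{2.5}$$

The next lemma is the existence theorem for the stabilizing solution of the stochastic Riccati equation [12, 16], written as a completion of squares. Cross terms in $H$ can be removed by a preliminary feedback.

**Lemma 2.2.** If $\alpha>\alpha_*$ and the form $H$ is positive definite, then $H\sim_\alpha q_{K,N}$ for some $K\in\mathcal K^{(\alpha)}$ and $N\succ0$. The gain $K$ is optimal for the discounted problem with running cost $H$.

**Lemma 2.3.** Let $\alpha>\alpha_*$, let $H\ge0$, and suppose $H(0,u)=u^\top Ru$ with $R\succ0$. Then there are $P\succeq0$, $N\succeq R$ and $K\in\overline{\mathcal K^{(\alpha)}}$ such that

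$$H+\mathcal M_\alpha(P)=q_{K,N},$$

and such that $P'\preceq P$ whenever $H+\mathcal M_\alpha(P')\ge0$.

*Proof.* For $0<\varepsilon\le1$, Lemma 2.2 gives

$$H+\varepsilon|x|^2+\mathcal M_\alpha(P_\varepsilon)=q_{K_\varepsilon,N_\varepsilon},\qquad K_\varepsilon\in\mathcal K^{(\alpha)}.$$

If $H+\mathcal M_\alpha(P')\ge0$, then $q_{K_\varepsilon,N_\varepsilon}+\mathcal M_\alpha(P'-P_\varepsilon)\ge0$. Applying (2.5) with the gain $K_\varepsilon$ yields $P'\preceq P_\varepsilon$. In particular $P_\varepsilon\succeq0$.

Applying (2.5) with a fixed element of $\mathcal K^{(\alpha)}$ bounds $P_\varepsilon$ from above. Hence $N_\varepsilon$ and $N_\varepsilon K_\varepsilon$ are bounded. Since $N_\varepsilon=R+\mathcal D(P_\varepsilon)\succeq R$, so is $K_\varepsilon$. Let $\varepsilon\to0$ along a convergent subsequence. ∎

## 3. Charting the domains via spectral factorization

**A. Convergence of the domains**

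We first extend (2.5), for the forms $q_{K,N}$, to marginally stabilizing gains.

**Lemma 3.1.** Let $\alpha>\alpha_*$, $a(K)\le\alpha$ and $N\succ0$. Then $K\in\overline{\mathcal K^{(\alpha)}}$, and

$$q_{K,N}+\mathcal M_\alpha(P')\ge0\quad\Longrightarrow\quad P'\preceq0.$$

*Proof.* After replacing $A$ by $A-\alpha I$, we may assume $\alpha=0$. Lemma 2.3 with $H=q_{K,N}$ gives

$$q_{K,N}+\mathcal M_0(P)=q_{K',N'},\qquad P\succeq0,\quad N'\succ0,\quad K'\in\overline{\mathcal K^{(0)}},$$

where $P$ dominates every $P'$ in the statement. It suffices to prove $P=0$, since then also $K'=K$.

Put $\Delta=K'-K$. Comparing coefficients by means of (2.4) gives

$$\mathcal L_K(P)=\Delta^\top N'\Delta,\qquad G_K(P)=-N'\Delta. \tag{3.1}$$

Let $\mathcal R=(1-\mathcal L_K)^{-1}$. Because $a(K)\le0$, this operator preserves positive semidefiniteness and has spectral radius at most one. Define

$$\Lambda=\mathcal R(\Delta^\top N'\Delta)=\mathcal R(P)-P\succeq0.$$

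We claim that $\ker\Lambda\subseteq\ker P$. Let $\Lambda x=0$, and let $X$ be the trajectory from $x$ under $K$. By (2.2),

$$0=x^\top\Lambda x=\mathbb E\int_0^\infty e^{-t}X^\top\Delta^\top N'\Delta X\,dt,$$

so $\Delta X\equiv0$ almost surely. Choose $K_*\in\mathcal K^{(0)}$. Let $Z$ be the trajectory from $x$ under $K_*$, driven by the same Brownian motions, and put $w=(K_*-K)Z$. Itô's formula and (3.1) give

$$\frac d{dt}\mathbb E[Z^\top PX]=\mathbb E\big[Z^\top\mathcal L_K(P)X+w^\top G_K(P)X\big]=0.$$

In the same way, $\mathbb E[X^\top PX]$ is constant. By the Cauchy–Schwarz inequality,

$$x^\top Px=\mathbb E[Z(t)^\top PX(t)]\le\big(\mathbb E[Z(t)^\top PZ(t)]\big)^{1/2}(x^\top Px)^{1/2}.$$

The right side tends to zero because $K_*$ is a stabilizer. This proves the claim.

The claim gives $\Lambda\succeq cP$ for some $c>0$. Thus $\mathcal R(P)\succeq(1+c)P$, and by iteration $\mathcal R^j(P)\succeq(1+c)^jP$. Since the spectral radius of $\mathcal R$ is at most one, $P=0$. ∎

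**Theorem 3.1.** For every $\alpha>\alpha_*$ one has $\overline{\mathcal K^{(\alpha)}}=\mathcal F^{(\alpha)}$, and

$$\lim_{\beta\to\alpha}\operatorname{dist}(K,\mathcal K^{(\beta)})=\operatorname{dist}(K,\mathcal K^{(\alpha)})\qquad\text{for every }K.$$

Every local minimizer of $a$ on $\mathbb R^{m\times n}$ is a global minimizer.

*Proof.* The equality follows from the continuity of $a$ and Lemma 3.1.

The limit from below holds because $\mathcal K^{(\alpha)}$ is the increasing union of the sets $\mathcal K^{(\beta)}$ with $\beta<\alpha$. For $\beta\downarrow\alpha$, choose points of $\mathcal F^{(\beta)}$ nearest to $K$. They stay bounded and their limit points lie in $\mathcal F^{(\alpha)}$, which gives the limit from above.

If $a(K)>\alpha_*$, take $\alpha=a(K)$. Then $K$ is a limit of gains with smaller growth rate. ∎

For a stabilizable system we have $\alpha_*<0$, and the case $\alpha=0$ is the convergence described in [1]. The rest of the paper rests on the following uniqueness statement.

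**Lemma 3.2.** Let $a(K_*)<\alpha$, $K\in\mathcal F^{(\alpha)}$ and $N\succ0$.

(a) If $q_{K,N}\sim_\alpha q_{K',N'}$ with $K'\in\mathcal F^{(\alpha)}$ and $N'\succ0$, then $(K,N)=(K',N')$.

(b) The form $q_{K_*,I}$ is $\sim_\alpha$-equivalent to a positive definite form.

(c) If $q_{K,N}-t\,q_{K_*,I}$ is $\sim_\alpha$-equivalent to a nonnegative form for some $t>0$, then $a(K)<\alpha$.

*Proof.* (a) Let $q_{K,N}+\mathcal M_\alpha(P)=q_{K',N'}$. Lemma 3.1 gives $P\preceq0$. With the roles exchanged it gives $-P\preceq0$. So $P=0$ and the two forms coincide.

(b) Let $\Pi=(2\alpha-\mathcal L_{K_*})^{-1}(I)$ and $w=u-K_*x$. By (2.4),

$$q_{K_*,I}+\mathcal M_\alpha(-\eta\Pi)=|w|^2+\eta|x|^2-2\eta\,w^\top G_{K_*}(\Pi)x-\eta\,w^\top\mathcal D(\Pi)w.$$

This is positive definite for small $\eta>0$.

(c) By (b), the form $q_{K,N}+\mathcal M_\alpha(P)$ is positive definite for some $P$. Lemma 3.1 gives $-P\succeq0$. Setting $u=Kx$ gives $(\mathcal L_K-2\alpha)(-P)\prec0$. This inequality persists for $-P+\varepsilon I\succ0$ when $\varepsilon>0$ is small, so Lemma 2.1(a) applies. ∎

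By Lemmas 2.3 and 3.2(a), for every $K$ and every $\alpha>\alpha_*$ there is a unique $r_\alpha(K)\in\mathcal F^{(\alpha)}$ such that $q_{K,I}\sim_\alpha q_{r_\alpha(K),N}$ for some $N\succ0$. It is the limit, as $\varepsilon\downarrow0$, of the optimal gains for the discounted running cost $\varepsilon|x|^2+|u-Kx|^2$.

**Proposition 3.1.** The map $(K,\alpha)\mapsto r_\alpha(K)$ is continuous on $\mathbb R^{m\times n}\times(\alpha_*,\infty)$, and $r_\alpha$ is the identity on $\mathcal F^{(\alpha)}$. In particular $\mathcal F^{(\alpha)}$ is contractible for $\alpha>\alpha_*$.

*Proof.* Let $(K_j,\alpha_j)\to(K,\alpha)$, and take the factorizations

$$q_{K_j,I}+\mathcal M_{\alpha_j}(P_j)=q_{K_j',N_j}$$

given by Lemma 2.3. By (2.5) with a fixed element of $\mathcal K^{(\alpha)}$, the matrices $P_j\succeq0$ are bounded. Since $N_j\succeq I$, the pairs $(K_j',N_j)$ are bounded too. Every limit point $(K',N)$ satisfies $a(K')\le\alpha$, $N\succeq I$ and $q_{K,I}\sim_\alpha q_{K',N}$. Hence $K'=r_\alpha(K)$, which proves continuity.

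Uniqueness shows that $r_\alpha$ fixes $\mathcal F^{(\alpha)}$. This set is therefore a retract of $\mathbb R^{m\times n}$, and so it is contractible. ∎

**Remark 1.** Discounting thus supplies a way out of every nonoptimal gain $K$. As $\alpha$ decreases from $a(K)$ toward $\alpha_*$, the continuous path $r_\alpha(K)$ starts at $K$ and satisfies $a(r_\alpha(K))\le\alpha$.

**B. Local coordinates**

Fix a reference gain $K_*$ and write $w=u-K_*x$. For $\alpha>a(K_*)$ the operator $2\alpha-\mathcal L_{K_*}$ is invertible. By (2.4), every form is therefore $\sim_\alpha$-equivalent to exactly one form of the type

$$2w^\top Sx+w^\top Tw,\qquad (S,T)\in\mathbb R^{m\times n}\times\mathbb S^m,$$

and $(S,T)$ depends linearly on the given form. For $q_{K,N}$, with $\Delta=K-K_*$, this pair is

$$S_\alpha(K,N)=G_{K_*}(P)-N\Delta,\qquad T_\alpha(K,N)=N+\mathcal D(P), \tag{3.2}$$

where $P=(2\alpha-\mathcal L_{K_*})^{-1}(\Delta^\top N\Delta)$. It is obtained from a single policy evaluation of $K_*$.

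**Theorem 3.2.**

(a) The map
$$\Phi(K,N)=\big(S_{a(K)}(K,N),\ T^\circ_{a(K)}(K,N),\ a(K)\big)$$
is a semialgebraic homeomorphism of $\{a>a(K_*)\}\times\mathbb S^m_+$ onto an open subset of a Euclidean space.

(b) For every $\alpha>a(K_*)$, the polynomial map $(S_\alpha,T_\alpha)$ is a homeomorphism of $\mathcal F^{(\alpha)}\times\mathbb S^m_+$ onto a convex cone.

*Proof.* (a) The map $\Phi$ is continuous and semialgebraic. Suppose $\Phi(K,N)=\Phi(K',N')$, and put $\alpha=a(K)=a(K')$. The two matrices $S_\alpha$ agree, and the two matrices $T_\alpha$ differ by a multiple of $I$. Hence

$$q_{K,N}-t\,q_{K_*,I}\sim_\alpha q_{K',N'}$$

for some real $t$. By symmetry we may assume $t\ge0$. Lemma 3.2(c) excludes $t>0$, and Lemma 3.2(a) then gives $(K,N)=(K',N')$.

So $\Phi$ is injective. Its domain is open, and both source and target have dimension $mn+m(m+1)/2$. Brouwer's invariance of domain theorem proves (a).

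(b) The map is injective by Lemma 3.2(a). A positive combination of two forms $q_{K,N}$ satisfies the assumptions of Lemma 2.3, so it is equivalent to a form $q_{K',N'}$ with $K'\in\mathcal F^{(\alpha)}$. Hence the image is a convex cone.

It remains to prove that the inverse is continuous. Define

$$\tau(S,T)=\sup\{t:\ 2w^\top Sx+w^\top(T-tI)w+\mathcal M_\alpha(P)\ge0\ \text{ for some }P\}.$$

Lemma 3.2(b) gives $\tau>-\infty$. In the defining inequality, (2.5) forces $P\preceq0$, and then the choice $x=0$ gives $tI\preceq T$. Thus $\tau$ is finite. It is concave, hence continuous, and $\tau(S,T+tI)=\tau(S,T)+t$. Consequently

$$\Theta(S,T)=(S,\ T^\circ,\ \alpha-\tau(S,T))$$

is a homeomorphism between Euclidean spaces.

For $K\in\mathcal F^{(\alpha)}$ we have $\tau(S_\alpha,T_\alpha)\ge0$. By Lemma 3.2(c), equality holds when $a(K)=\alpha$. Therefore the map $\Theta\circ(S_\alpha,T_\alpha)$, used where $a\le\alpha$, and the map $\Phi$, used where $a\ge\alpha$, fit together to a continuous map on $\mathbb R^{m\times n}\times\mathbb S^m_+$.

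This map is injective, because each piece is injective and the last coordinate exceeds $\alpha$ exactly where $a>\alpha$. By invariance of domain it is a homeomorphism onto its image. Restricting it to $\mathcal F^{(\alpha)}\times\mathbb S^m_+$ proves (b). ∎

The chart $\Phi$ has $a$ as a coordinate, but it involves the extra variable $N$. A Euclidean factor cannot in general be cancelled from a topological chart. It can be cancelled from a semialgebraic one, and this gives the main result.

**Theorem 3.3.** Every gain $K$ with $a(K)>\alpha_*$ is topologically regular. For every $\alpha>\alpha_*$, the sets $\{a\le\alpha\}$ and $\{a\ge\alpha\}$ are PL manifolds of dimension $mn$ (the second possibly empty) with boundary $\{a=\alpha\}$.

*Proof.* Given $K$ with $a(K)>\alpha_*$, choose $K_*$ with $a(K_*)<a(K)$. By Theorem 3.2(a), Lemma A.2 applies to $f=a$ at the point $(K,I)$. It gives regularity at $K$, and the manifold property at all points where $a=\alpha$. At their other points, both sets are locally open in $\mathbb R^{m\times n}$. ∎

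**C. Bounded domains**

**Theorem 3.4.** Let $\beta\in(\alpha_*,\infty]$, and suppose that $\mathcal K^{(\alpha)}$ is bounded for every $\alpha<\beta$.

(a) For $\alpha_*<\alpha<\beta$, the set $\overline{\mathcal K^{(\alpha)}}$ is homeomorphic to the closed $mn$-dimensional ball, and its boundary is $\{a=\alpha\}$.

(b) There is a homeomorphism
$$\{\alpha_*<a<\beta\}\longrightarrow\Sigma^{mn-1}\times(\alpha_*,\beta)$$
whose second component is $a$.

(c) The set of minimizers of $a$ is nonempty, compact and contractible.

*Proof.* (a) On $\mathcal K^{(\alpha)}$ consider the discounted cost with identity weights,

$$J(K)=\operatorname{Tr}P_K,\qquad P_K=(2\alpha-\mathcal L_K)^{-1}(I+K^\top K).$$

It is a rational function of $K$. Pairing the equation for $P_K$ with the matrix $Y$ of (2.3) gives $2(\alpha-a(K))\operatorname{Tr}(YP_K)\ge1$. Hence

$$J(K)\ge\frac1{2(\alpha-a(K))}. \tag{3.3}$$

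This is essentially the estimate behind the update rule of [1]. It shows that the sublevel sets of $J$ are compact.

Let $E_K=K+G_K(P_K)$ and $Y_K=(2\alpha-\mathcal L_K^*)^{-1}(I)\succ0$. If $K$ and $K+\Delta$ lie in $\mathcal K^{(\alpha)}$, subtracting their Lyapunov equations and using (2.4) gives the usual cost difference formula

$$J(K+\Delta)-J(K)=\operatorname{Tr}\Big[Y_{K+\Delta}\big(2\Delta^\top E_K+\Delta^\top(I+\mathcal D(P_K))\Delta\big)\Big].$$

Thus $\nabla J(K)=2E_KY_K$. At a critical point $E_K=0$, and the formula shows that this point is the strict global minimizer and has a positive definite Hessian. So $J$ has exactly one critical point. By the Morse lemma and the gradient flow [20, Lemma 2.2 and Theorem 3.1], the set $\{J\le c\}$ is a closed ball for every $c>\min J$.

By Theorem 3.3, $M=\mathcal F^{(\alpha)}$ is a compact PL manifold. By (3.3), the function $f=1/J$ extends continuously to $M$, with zero set $\partial M$. For small $\varepsilon$, Lemma A.3 identifies $\{f\le\varepsilon\}$ with $\partial M\times[0,\varepsilon]$, with $f$ as the second coordinate. Shrinking $[0,\varepsilon]$ onto $[\varepsilon/2,\varepsilon]$ maps $M$ homeomorphically onto the ball $\{J\le2/\varepsilon\}$.

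(b) Fix $\alpha_*<\alpha<\alpha'<\beta$. Apply Lemma A.3 to $|a-\alpha|$ on each of the compact PL manifolds $\{a\le\alpha\}$ and $\{\alpha\le a\le\alpha'\}$. The two collars are the identity on $\{a=\alpha\}$, so together they trivialize $a$ over a neighborhood of $\alpha$. By (a), the fiber is $\Sigma^{mn-1}$. A locally trivial bundle over an interval is trivial.

(c) The infimum is attained on any compact nonempty $\mathcal F^{(\alpha)}$. Triangulate $a-\alpha_*$ on this set. By Lemma A.1, the ball $\mathcal F^{(\alpha_*+\varepsilon)}$ deformation retracts onto $\{a=\alpha_*\}$ for small $\varepsilon>0$. ∎

**Remark 2.** For $m=1$ the coordinates are explicit. Put $s(K)=S_{a(K)}(K,1)$, so that $\Phi(K,N)=(Ns(K),a(K))$. Injectivity of $\Phi$ implies that $s(K)\ne0$ and that

$$K\longmapsto\Big(\frac{s(K)}{\|s(K)\|},\ a(K)\Big) \tag{3.4}$$

is injective. By invariance of domain, (3.4) embeds $\{a>a(K_*)\}$ as an open subset of $\Sigma^{n-1}\times(a(K_*),\infty)$. If all domains are bounded, it is onto, because a continuous injection of $\Sigma^{n-1}$ into itself is onto.

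The last result shows that the bounded case is typical in a range that includes single-input systems with one Brownian motion.

**Proposition 3.2.** Let $m\le d$. For all coefficients outside a proper algebraic subset, every $\mathcal K^{(\alpha)}$ is bounded.

*Proof.* We may assume the generic condition $\mathcal D(I)\succ0$. Suppose that $\|K_j\|\to\infty$ and $a(K_j)\le\alpha$. Choose $Y_j$ as in (2.3), and put $\Gamma_j=Y_j^{1/2}$ and $U_j=K_j\Gamma_j$. Taking traces in (2.3) gives

$$2a(K_j)=2\operatorname{Tr}\big[(A\Gamma_j+BU_j)\Gamma_j\big]+\sum_i\|C_i\Gamma_j+D_iU_j\|^2.$$

Hence $U_j$ and $a(K_j)$ are bounded. Along a subsequence,

$$\big(\Gamma_j,\ U_j,\ a(K_j),\ K_j/\|K_j\|\big)\to(\Gamma,\ U,\ a_\infty,\ \hat K).$$

In the limit $\hat K\Gamma=0$ and

$$2a_\infty\Gamma^2=(A\Gamma+BU)\Gamma+\Gamma(A\Gamma+BU)^\top+\sum_i(C_i\Gamma+D_iU)(C_i\Gamma+D_iU)^\top. \tag{3.5}$$

The range $V$ of $\Gamma$ therefore has dimension $r$ with $1\le r\le n-1$.

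Let $y\perp V$. Evaluating (3.5) as a quadratic form at $y$ gives $y^\top(C_i\Gamma+D_iU)=0$. Multiplying (3.5) on the left by $y^\top$ then gives $y^\top(A\Gamma+BU)\Gamma=0$. With $F=U\Gamma^+$, where $\Gamma^+$ is the pseudoinverse, we obtain

$$(A+BF)V\subseteq V,\qquad(C_i+D_iF)V\subseteq V\quad(1\le i\le d). \tag{3.6}$$

If $r=n-1$, then $\hat K=vy^\top$ with unit vectors $v$ and $y\perp V$. The trace of the operator $\mathcal L_K$ is

$$(n+1)\operatorname{Tr}A_K+\tfrac12\sum_i\big[(\operatorname{Tr}C_{i,K})^2+\operatorname{Tr}(C_{i,K}^2)\big].$$

At $K=K_j$ this equals $\|K_j\|^2\big(\sum_i(y^\top D_iv)^2+o(1)\big)$. It is also at most $n(n+1)\alpha$. Hence

$$y^\top D_iv=0\qquad(1\le i\le d). \tag{3.7}$$

Now count dimensions. The pair $(V,F|_V)$ depends on $r(n-r)+mr$ parameters. For each pair, (3.6) imposes $(d+1)r(n-r)$ independent linear conditions on the coefficients.

- If $r\le n-2$, the conditions exceed the parameters by $r(d(n-r)-m)>0$.
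- If $r=n-1$, then $v$ adds $m-1$ parameters and (3.7) adds $d$ independent conditions. The excess is $n(d-m)+1>0$.

So the exceptional coefficients lie in a semialgebraic set of positive codimension, and hence in a proper algebraic subset. ∎

## 4. Examples

All three examples have $d=1$.

**Example 1 (concentric discs).** The system in the numerical experiment of [1] is

$$A=\begin{bmatrix}3&6\\11&-7\end{bmatrix},\quad B=\begin{bmatrix}7\\2\end{bmatrix},\quad C=\begin{bmatrix}0.6&0.1\\-0.3&0.7\end{bmatrix},\quad D=\begin{bmatrix}0.2\\0.1\end{bmatrix}.$$

If some domain were unbounded, (3.7) would give $V=\mathbb RD$, and (3.6) would give $CD\in\mathbb RD$. However, $CD=(0.13,\,0.01)^\top$. So all domains are bounded, every nonempty domain has a closed disc as its closure, and (3.4) gives polar coordinates on $\{a>a(K_*)\}$.

**Example 2 (boundedness is needed).** Consider

$$dX_1=u\,dt,\qquad dX_2=X_1\,dt+u\,dW.$$

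For $K=(-1,-1)$,

$$\mathcal L_K\left(\begin{bmatrix}6&3\\3&4\end{bmatrix}\right)=-\begin{bmatrix}2&1\\1&2\end{bmatrix},$$

so $\alpha_*<0$. For an unbounded sequence as in Proposition 3.2, (3.7) forces $\Gamma=e_2e_2^\top$. The $(2,2)$ entry of (3.5) then reads $2a_\infty=\|U\|^2\ge0$. Thus the domains with $\alpha<0$ are bounded, and the level sets with $\alpha_*<\alpha<0$ are circles.

On the other hand, for $K=(-k,0)$ with $k\ge0$, the eigenvalues of $\mathcal L_K$ are $-2k$, $-k$ and $0$. The level set $\{a=0\}$ is therefore unbounded. So the topology of the level sets can change at infinity, although every gain on them is regular.

**Example 3 (a stationary gain that is not optimal).** Let $n=m=3$ and

$$dX_1=u_1\,dt+X_2\,dW,\qquad dX_2=u_2\,dt+X_3\,dW,\qquad dX_3=u_3\,dt+u_1\,dW.$$

For $K=-\kappa I$ with $\kappa\ge0$, the closed-loop noise matrix has cube $-\kappa I$. Hence

$$a(-\kappa I)=\tfrac12\kappa^{2/3}-\kappa.$$

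In particular $a(0)=0$ and $a(-I)=-\frac12$, and $a$ is neither convex nor locally Lipschitz. We show that, for some $c>0$,

$$a(K)\ge-c\|K\|^{9/8}\qquad\text{near }K=0. \tag{4.1}$$

Suppose that $a=a(K)<0$ and that $\varepsilon=\|K\|$ is small. Take $Y$ from (2.3). Let $\xi_i$ and $\eta_i$ be the rows of $Y^{1/2}$ and $KY^{1/2}$, and put $\xi_4=\eta_1$. Then $\sum_{i\le3}|\xi_i|^2=1$ and $|\eta_i|\le\varepsilon$, and (2.3) reads

$$2a\langle\xi_i,\xi_j\rangle=\langle\eta_i,\xi_j\rangle+\langle\xi_i,\eta_j\rangle+\langle\xi_{i+1},\xi_{j+1}\rangle.$$

The diagonal entries give

$$2|a||\xi_i|^2+|\xi_{i+1}|^2\le2|\eta_i||\xi_i|. \tag{4.2}$$

It follows that $|\xi_2|=O(\varepsilon^{1/2})$, $|\xi_3|=O(\varepsilon^{3/4})$, $|\xi_1|\ge\frac12$ and $|a|\le2|\eta_1|$.

The $(1,3)$ entry now gives $\langle\xi_1,\eta_3\rangle=O(\varepsilon^{3/2})$. Since $\eta_3=K_{31}\xi_1+O(\varepsilon^{3/2})$, we get $|\eta_3|=O(\varepsilon^{3/2})$. Finally, (4.2) with $i=3$ gives $|\eta_1|^2=O(\varepsilon^{9/4})$, which proves (4.1).

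Thus zero is a Fréchet subgradient of $a$ at $K=0$, so this gain passes the first-order test for a local minimum. Nevertheless, by Theorem 3.3 it is a regular point, and there are stabilizers arbitrarily close to it.

## 5. Conclusion

For unconstrained state feedback, the domains of the discount method change continuously and without local topological events for as long as they are nonempty. Their closures are contractible manifolds, and they are concentric balls when bounded. In particular, a locally optimal mean-square growth rate is globally optimal.

These results are topological, and they give no convergence rate for local search. Example 3 shows that first-order stationarity does not certify optimality. It remains open to classify the changes at infinity seen in Example 2, and to find explicit coordinates without the auxiliary matrix $N$ for general multi-input systems.

## Appendix A. Some topological lemmas

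We use the following published results.

**(T1)** If $f$ is a continuous semialgebraic real function on a compact semialgebraic set $M$, there is a semialgebraic homeomorphism $h$ from a compact polyhedron onto $M$ such that $f\circ h$ is PL [21, Chapter II].

**(T2)** The link of a point in a locally closed semialgebraic set is determined, up to semialgebraic homeomorphism, by the semialgebraic homeomorphism type of the germ at that point [22]. Semialgebraically homeomorphic compact polyhedra are PL homeomorphic [23]. Hence the PL type of a link does not depend on the semialgebraic triangulation. We call a semialgebraic set a PL manifold if it is one in such triangulations.

**(T3)** In a triangulated PL manifold of dimension $\nu$, the link of a $j$-simplex is a PL sphere or ball of dimension $\nu-j-1$. A join of PL spheres is a PL sphere. A PL ball is PL homeomorphic to the cone on its boundary, by a map that fixes the boundary. The boundary of a compact PL manifold has a PL collar [24].

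The lemmas below are applications of these standard tools.

**Lemma A.1.** Let $f,g\ge0$ be PL functions on a compact polyhedron, with the same zero set $Z$. For small $\varepsilon>0$ there is a homeomorphism $h:\{f\le\varepsilon\}\to\{g\le\varepsilon\}$ that fixes $Z$ and satisfies $g\circ h=f$. Moreover, $\{f\le\varepsilon\}$ deformation retracts onto $Z$.

*Proof.* Triangulate so that $f$ and $g$ are affine on every simplex. Then $Z$ is the subcomplex spanned by the vertices where they vanish. Let $Z'$ be the subcomplex spanned by the other vertices, and take $\varepsilon$ below all values of $f$ and $g$ on $Z'$.

Every point outside $Z\cup Z'$ can be written uniquely as $(1-s)z+sz'$, where $0<s<1$ and the points $z\in Z$, $z'\in Z'$ lie in a common simplex. At this point $f=sf(z')$ and $g=sg(z')$. Define $h$ by replacing $s$ with $sf(z')/g(z')$.

The displacement is $O(s)$, so $h$ extends continuously by the identity on $Z$. Exchanging $f$ and $g$ gives its inverse. Letting $s$ decrease to zero gives the retraction. ∎

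**Lemma A.2.** Let $f:\mathbb R^\nu\to\mathbb R$ be continuous and semialgebraic, and let $k\ge1$. Suppose that an open neighborhood of $(z_0,y_0)\in\mathbb R^\nu\times\mathbb R^k$ has a semialgebraic homeomorphism onto an open subset of $\mathbb R^{\nu+k}$ whose last coordinate is $(z,y)\mapsto f(z)$.

Then, near $z_0$, the sets $\{f\ge f(z_0)\}$ and $\{f\le f(z_0)\}$ are PL manifolds of dimension $\nu$ with boundary $\{f=f(z_0)\}$. Moreover, $f$ is the last coordinate of a topological chart at $z_0$.

*Proof.* Assume $f(z_0)=0$. By (T1), triangulate a closed ball around $z_0$ so that $z_0$ is a vertex and $f$ is affine on every simplex. Let $L$ be the link of $z_0$, and put

$$L_\pm=L\cap\{\pm f\ge0\},\qquad L_0=L\cap\{f=0\}.$$

The link of $(z_0,y_0)$ in $\{\pm f\ge0\}\times\mathbb R^k$ is the join $L_\pm*\Sigma^{k-1}$. By hypothesis, this germ is semialgebraically homeomorphic to a half-space at a boundary point. By (T2), the join is therefore a PL ball of dimension $\nu+k-1$.

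In this join, $L_\pm$ is the link of a top-dimensional simplex of $\Sigma^{k-1}$. By (T3) it is a PL sphere or ball of dimension $\nu-1$. It cannot be a sphere, since the join would then be a sphere. So $L_\pm$ and the cone $z_0*L_\pm$ are PL balls.

Near $z_0$, the boundary of this cone is $z_0*\partial L_\pm$. The given chart shows that the boundary of $\{\pm f\ge0\}\times\mathbb R^k$ is locally $\{f=0\}\times\mathbb R^k$. Hence $\partial L_\pm=L_0$. This proves the first assertion. It also shows that $Z=z_0*L_0$ is a $(\nu-1)$-ball with $z_0$ in its interior.

By (T3), $L_\pm$ is PL homeomorphic to a cone $p*L_0$ by a map fixing $L_0$. So $z_0*L_\pm$ is PL homeomorphic to $p*Z$ by a map fixing $Z$. Let $g$ be the barycentric coordinate of $p$. For $\varepsilon<1$, the set $\{g\le\varepsilon\}$ is a product $Z\times[0,\varepsilon]$ with second coordinate $g$. For small $\varepsilon$, Lemma A.1 transfers this product structure to $\pm f$.

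Gluing the two sides along $Z$ identifies a neighborhood of $z_0$ with $Z\times[-\varepsilon,\varepsilon]$, with $f$ as the second coordinate. ∎

**Lemma A.3.** Let $M$ be a compact semialgebraic PL manifold. Let $f\ge0$ be a continuous semialgebraic function on $M$ whose zero set $Z$ is a union of components of $\partial M$. For small $\varepsilon>0$ there is a homeomorphism $\{f\le\varepsilon\}\to Z\times[0,\varepsilon]$ that sends each $z\in Z$ to $(z,0)$ and has $f$ as its second component.

*Proof.* By (T1) and (T2), we may assume that $M$ is a polyhedral PL manifold and that $f$ is PL. Take a PL collar $Z\times[0,1]$. Let $g$ be its second coordinate, extended by $1$ outside the collar, and apply Lemma A.1. ∎
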